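# Convex Decomposition by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $x^*$ be a positive point of a packing polytope in $[0,1]^n$ that has an $\alpha$-integrality gap verifier. Bichler, Fadaei and Kraft showed that, for every $\varepsilon>0$, at most $\lceil n^2\varepsilon^{-2}\rceil$ calls to the verifier yield a non-negative combination of integral points that dominates $x^*/\alpha$ and has total weight at most $1+\varepsilon$. We prove this guarantee by counting lattice points in triangles. The proof uses a simpler algorithm, involves no norms or distances, and lowers the number of calls to $\lceil\min\{n^2,2n(1+\varepsilon)\}\varepsilon^{-2}\rceil$. We also derive the original bound for the original algorithm in a few lines from the classical perceptron argument.

**Keywords** convex decomposition · double counting · integrality gap · mechanism design

## 1 Introduction

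A market that allocates resources according to reported valuations must give its participants a reason to report honestly. VCG payments provide one if social welfare can be maximized exactly, but for many allocation problems this is NP-hard. Lavi and Swamy (2011) showed how to work with a linear programming relaxation instead. Their mechanisms scale down an optimal fractional solution and implement it as a lottery over integral outcomes, which gives truthfulness in expectation. Finding the lottery is a *convex decomposition* problem. This paper gives an elementary proof that it can be solved efficiently, up to an arbitrarily small further scaling.

### 1.1 Related Work

Carr and Vempala (2000) solve the decomposition problem with the ellipsoid method. Kraft et al (2014) and Bichler et al (2017) replace it by the *closest point method*, which loses a factor of $1+\varepsilon$ and makes at most $\lceil n^2\varepsilon^{-2}\rceil$ calls to an approximation algorithm. Their proof constructs a separating hyperplane, computes the altitude of a right triangle, solves a nonlinear recurrence and applies Hölder's inequality.

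The closest point method is a form of the algorithm of von Neumann and Gilbert (Gilbert 1966; Dantzig 1992), which is known to be a greedy version of the perceptron (Ramdas and Peña 2016; Peña and Soheili 2017). The shortest analysis we know therefore comes from the arguments of Blackwell (1956) and Novikoff (1962). It avoids the hyperplane and the triangle, but still passes through the Euclidean norm and the Cauchy–Schwarz inequality.

Bounds that are nearly linear in $n$ have been obtained with more elaborate potential functions. For $\varepsilon\le1/2$, Elbassioni et al (2016) use multiplicative weights to achieve a loss of $1+4\varepsilon$ with $n\lceil\varepsilon^{-2}\ln n\rceil$ calls. Jansen (2006) solves the more general max-min resource sharing problem with $O(n(\ln n+\varepsilon^{-2}\ln\varepsilon^{-1}))$ calls.

Our approach borrows from queueing. Using waiting times as weights is the *oldest cell first* rule, which McKeown et al (1999) analyze for switches with a quadratic Lyapunov function. Counting waiting time both by request and by time step is the idea behind Little's (1961) law. The final completion with unit vectors is due to Kraft et al (2014).

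### 1.2 Contribution

Theorem 1 establishes every guarantee of the main theorem of Bichler et al (2017, Theorem 2), under the same assumptions and for all $n$ and $\varepsilon>0$. Its algorithm keeps $n$ integer counters and needs no line search. The proof has two steps: each iteration adds a column to each of $n$ triangles and deletes rows from some of them, and averaging over the remaining columns gives the result. The same count shows that $\lceil 2n(1+\varepsilon)\varepsilon^{-2}\rceil$ calls suffice. We have not found this argument in the literature.

Theorem 1 concerns a different algorithm from that of Bichler et al. To cover their statement as written, Theorem 2 proves it for the closest point method itself. That proof adapts the perceptron argument, and we claim no new idea in it. It is the shorter of the two proofs. The counting proof uses fewer tools and gives the stronger bound.

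## 2 Setting

Let $X\subseteq[0,1]^n$ be a polytope and let $\mathbb Z(X)=X\cap\mathbb Z^n$ be its set of integral outcomes. We are given a fractional solution $x^*\in X$. We write $a^+=\max\{a,0\}$, componentwise for vectors, and denote the $k$-th unit vector by $e_k$.

### 2.1 Prerequisites

We make the same assumptions as Bichler et al (2017).

1. $X$ has the *packing property*: if $0\le x\le x'$ and $x'\in X$, then $x\in X$.
2. For some $\alpha\ge1$ there is an *integrality gap verifier* $\mathcal A:\mathbb R^n_{\ge0}\to\mathbb Z(X)$, which satisfies $\alpha\,v\cdot\mathcal A(v)\ge\max_{x\in X}v\cdot x$ for all $v\ge0$.
3. All components of $x^*$ are positive. Zero components are dominated trivially and can be discarded beforehand.

Put $y=x^*/\alpha$. All we need from the verifier is

$$v\cdot\mathcal A(v)\ \ge\ v\cdot y\qquad\text{for all }v\ge0.\tag{1}$$

### 2.2 Dominating Combinations

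A combination $\lambda\in\mathbb R_{\ge0}^{\mathbb Z(X)}$ *represents* the point $z=\sum_x\lambda_xx$ and has *weight* $\sum_x\lambda_x$. It *dominates* $y$ if $z\ge y$. Our goal is a dominating combination of weight at most $1+\varepsilon$. Dividing it by its weight gives a convex combination that dominates $y/(1+\varepsilon)$, as the mechanism requires.

Any combination can be made dominating. By (1) we have $\mathcal A(e_k)_k\ge y_k>0$, so $\mathcal A(e_k)\ge e_k$, and the packing property gives $e_k\in\mathbb Z(X)$. To *complete* a combination that represents $z$, add $(y_k-z_k)^+$ to the coefficient of $e_k$ for every $k$. The result dominates $y$, uses at most $n$ further points, and has additional weight $\sum_k(y_k-z_k)^+$.

## 3 Decomposition Techniques

Both techniques collect outcomes from the verifier and then complete a combination of them. The two proofs are independent of each other.

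### 3.1 The Waiting Time Method

Imagine that component $k$ issues requests numbered $j=0,1,2,\dots$, with request $j$ arriving at time $j/y_k$. An outcome $x$ serves one request of every component with $x_k=1$. If $c_k$ requests have been served, the next one arrives at time $c_k/y_k$. In iteration $t$, we give the verifier the time this request has waited, rounded up.

> **Algorithm 1:** WaitingTimeDecomposition
>
> **Input:** $y=x^*/\alpha$, verifier $\mathcal A$, accuracy $\varepsilon>0$
>
> 1. Set $T\leftarrow\lceil\min\{n^2,2n(1+\varepsilon)\}\varepsilon^{-2}\rceil$ and $c\leftarrow0$.
> 2. For $t=1,\dots,T$:
>    - set $v_k\leftarrow\lceil(t-c_k/y_k)^+\rceil$ for all $k$;
>    - set $x(t)\leftarrow\mathcal A(v)$ and $c\leftarrow c+x(t)$.
> 3. With $D(s)=\sum_k(sy_k-c_k)^+$, choose $s\in\{1,\dots,T\}$ such that $T+D(s)\le(1+\varepsilon)s$.
> 4. Add up $x(1),\dots,x(T)$ with coefficient $1/s$ each, complete this combination, and return it.

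The quantity $D(s)$ measures the demand up to time $s$ that is still unserved at the end. We will see that it is small for some $s$ close to $T$.

**Theorem 1** *Under the prerequisites of Section 2.1 and for every $\varepsilon>0$, Algorithm 1 returns a combination $\lambda\in\mathbb R_{\ge0}^{\mathbb Z(X)}$ of weight at most $1+\varepsilon$ that dominates $x^*/\alpha$. It makes*

$$T=\lceil\min\{n^2,2n(1+\varepsilon)\}\varepsilon^{-2}\rceil\le\lceil n^2\varepsilon^{-2}\rceil$$

*calls to $\mathcal A$, and $\lambda$ has at most $T+n$ positive components.*

*Proof* Before completion, the combination in step 4 represents $c/s$ and has weight $T/s$. Completion adds weight $D(s)/s$ and at most $n$ points. So we only need to show that step 3 finds an $s$. We prove (a) that $\sum_{s=1}^TD(s)\le(n-1)T$, and (b) that this bound forces a suitable $s$ to exist.

For (a), consider after iteration $t$ the triangles of lattice points

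$$P_k=\{(s,j)\in\mathbb Z^2\mid s\le t,\ \ c_k\le j<sy_k\},\qquad k=1,\dots,n.$$

They are empty for $t=0$. Iteration $t$ changes $P_k$ in two steps (see Figure 1).

- *The column $s=t$ is added.* It has $\lceil(ty_k-c_k)^+\rceil<y_kv_k+1$ points.
- *If $x(t)_k=1$, the bottom row $j=c_k$ is then deleted.* This row has one point for each integer $s$ with $c_k/y_k<s\le t$, so it has exactly $v_k$ points.

```
j = 3                       o
j = 2               *   *   o
j = 1   *   *   *   *   *   o
s =     3   4   5   6   7   8
```

**Fig. 1** The triangle for $y_k=2/5$ and $c_k=1$ in iteration $t=8$. The new column is marked `o`. The bottom row has $v_k=6$ points.

Altogether, fewer than $v\cdot y+n$ points are added and $v\cdot x(t)$ points are deleted. By (1), the total number of points grows by less than $n$, hence by at most $n-1$. At the end there are at most $(n-1)T$ points. Column $s$ of the final $P_k$ has at least $(sy_k-c_k)^+$ points, so summing over $k$ and $s$ proves (a).

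For (b), put $b=\varepsilon T$ and $d=1+\varepsilon$, and suppose that $D(s)>ds-T$ for all $s\in\{1,\dots,T\}$. As $s$ runs down from $T$, the right-hand sides are $b,\ b-d,\ b-2d,\dots$, and they are negative by the time $s$ reaches $0$. Let $u\in(0,d]$ be the last positive one. Summing this arithmetic progression down to $u$, and using (a) and $D\ge0$, we get

$$(n-1)T>\frac{b+u}{2}\Big(\frac{b-u}{d}+1\Big)=\frac{b(b+d)+u(d-u)}{2d}\ge\frac{\varepsilon T(\varepsilon T+d)}{2d}.$$

Multiplying by $2d/T$ and rearranging gives

$$\varepsilon^2T<d(2n-2-\varepsilon)<d(2n-d)\le\min\{n^2,2nd\}.$$

This contradicts the choice of $T$ and proves (b). □

The proof uses the packing property only to obtain the points $e_k$. Without it, one can complete with $\mathcal A(e_k)$ in place of $e_k$, at the cost of $n$ further calls.

### 3.2 The Closest Point Method

We now turn to the algorithm of Bichler et al (2017). It maintains a convex combination representing a point $\tilde x(t)$. Each iteration queries the verifier in the direction of $y$ and moves to the point nearest to $y$ on the segment from $\tilde x(t)$ to the answer. We restate it with the index misprints in its initialization and coefficient update corrected. Below, $\|\cdot\|$ is the Euclidean norm and $\mu(t)=y-\tilde x(t)$.

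> **Algorithm 2:** ClosestPointDecomposition
>
> **Input:** $y=x^*/\alpha$, verifier $\mathcal A$, accuracy $\varepsilon>0$
>
> 1. Set $t\leftarrow0$ and $\tilde x(0)\leftarrow0$, and let $\lambda$ put coefficient $1$ on the origin.
> 2. While $\sum_k\mu(t)_k^+>\varepsilon$:
>    - set $x(t)\leftarrow\mathcal A(\mu(t)^+)$, then set $x(t)_k\leftarrow0$ wherever $\mu(t)_k<0$;
>    - choose $\delta\in[0,1]$ to minimize $\|y-\delta\tilde x(t)-(1-\delta)x(t)\|$;
>    - multiply $\lambda$ by $\delta$ and add $1-\delta$ to the coefficient of $x(t)$;
>    - set $\tilde x(t+1)\leftarrow\delta\tilde x(t)+(1-\delta)x(t)$ and $t\leftarrow t+1$.
> 3. Complete $\lambda$ and return it.

The closest point is at least as good as the running average, so the line search never has to be evaluated in the analysis.

**Theorem 2** (Bichler et al 2017) *Under the prerequisites of Section 2.1 and for every $\varepsilon>0$, Algorithm 2 stops after at most $\lceil n^2\varepsilon^{-2}\rceil$ iterations. Its output has weight at most $1+\varepsilon$, dominates $x^*/\alpha$, and has at most $\lceil n^2\varepsilon^{-2}\rceil+n+1$ positive components.*

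*Proof* The origin and all $x(t)$ lie in $\mathbb Z(X)$ by the packing property. After $t$ iterations, $\lambda$ is a convex combination of at most $t+1$ points and represents $\tilde x(t)$. Once the loop stops, completion adds weight at most $\varepsilon$ and at most $n$ points. It remains to bound $t$.

By (1) and the definition of $x(t)$,

$$\mu(t)\cdot x(t)=\mu(t)^+\cdot\mathcal A(\mu(t)^+)\ge\mu(t)^+\cdot y\ge\mu(t)\cdot y.$$

Thus $\mu(t)\cdot(y-x(t))\le0$. Also $\|y-x(t)\|^2\le n$, since both points lie in $[0,1]^n$. Comparing the optimal $\delta$ with $t/(t+1)$ gives

$$\|(t+1)\mu(t+1)\|^2\le\|t\mu(t)+(y-x(t))\|^2\le\|t\mu(t)\|^2+n.$$

Hence $\|t\mu(t)\|^2\le tn$. For $t\ge1$, the Cauchy–Schwarz inequality yields

$$\sum_k\mu(t)_k^+\le\sqrt n\,\|\mu(t)\|\le n/\sqrt t,$$

so the loop stops no later than $t=\lceil n^2\varepsilon^{-2}\rceil$. □
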